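# A Direct Proof of Symmetric Duality under Strict Feasibility

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Whinston [14], following Dantzig, Eisenberg and Cottle [3], studies the pair of programs

$$
\begin{array}{ll}
\qquad\text{I} & \qquad\text{II}\\
\text{Max. } F(x,y)=K(x,y)-x'K_x(x,y)\qquad & \text{Min. } G(x,y)=K(x,y)-y'K_y(x,y)\\
\text{s. t. } K_x(x,y)\ge 0 & \text{s. t. } K_y(x,y)\le 0\\
x\in X,\ y\in Y & x\in X,\ y\in Y.
\end{array}
\tag{1.1}
$$

Here $X=R^n_+$, $Y=R^m_+$, and $K_x$, $K_y$ are the partial gradients of $K$. By a *solution* we mean an optimal feasible point. We assume throughout:

(i) $K$ is differentiable on an open set containing $X\times Y$;

(ii) $K(\cdot,y)$ is convex on $X$ for every $y\in Y$;

(iii) $K(x,\cdot)$ is concave on $Y$ for every $x\in X$.

The main result of [14], its Theorem 2.2, asserts that solvability of one program implies solvability of the other, with the same optimal value. It assumes in addition that $K$ is twice continuously differentiable and that both constraint sets have non-empty interiors.

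The last hypothesis can be read in two ways. Whinston first writes the constraint set of I in the slope variable, as $\{\xi \mid 0\le\xi\le K_x(x,y)\text{ for some }x\in X\}$; see the display after (2.7) in [14]. This set has an interior point for some $y\in Y$ exactly when all components of $K_x$ are positive at some point of $X\times Y$. We then call I *strictly feasible*. Likewise II is strictly feasible if all components of $K_y$ are negative at some point of $X\times Y$.

Under this reading we give a short proof of the whole theorem in section 2. It needs no second derivatives, and it needs strict feasibility only of the program that is assumed solvable. If the interior is instead taken in the space of the variables $(x,y)$, the theorem is false, as two examples in section 4 show. It does remain true in that sense for real analytic $K$. This is proved in section 5, where we also show that our lemma applies in every instance in which Whinston's conclusion holds.

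The argument in [14] rests on Fenchel's duality theorem, Kakutani's minimax theorem on truncated orthants, and the Kuhn–Tucker conditions. The theorem of [3] requires strict curvature of $K$. Stoer [13] and Mangasarian and Ponstein [7] derive duality from minimax theorems, and Rockafellar [9], [10, Section 37] uses conjugate saddle functions. The strictly feasible case follows from that theory, so our claim concerns its proof and not its statement.

The simplest self-contained route previously known to us has two stages. One first proves a minimax theorem on compact sets, for example as in Shiffman [12], Komiya [6], or Nikaidô [8] and Calder [1]. One then passes to the orthants through a priori bounds and a limiting argument. The proof below has no truncation and no perturbation tending to zero, and it invokes no theorem on separation, fixed points, multipliers or minimax. It uses Weierstrass's theorem on the attainment of extrema and two facts from calculus, stated for a differentiable function $f$ on an orthant:

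**(A)** If $f$ is convex, then $f(z)\ge f(w)+(z-w)'\nabla f(w)$. If $f$ is concave, the inequality is reversed.

**(B)** If $f$ has a minimum over the orthant at $w$, then $\nabla f(w)\ge0$ and $w'\nabla f(w)=0$. At a maximum, $\nabla f(w)\le 0$ and $w'\nabla f(w)=0$.

The idea is to subtract $|y-y^0|^2$ from $K$, where $(x^0,y^0)$ is the given solution of I. The perturbed function has a saddle point for elementary reasons. The optimality of $(x^0,y^0)$ then forces that saddle point to have $y=y^0$, where the perturbation and its gradient vanish. So there is nothing to remove afterwards.

Both ingredients have precedents. The variation in (2.6) is the classical argument for strictly convex-concave games, which we recall from Karlin [5] and which goes back to Shiffman [12]; compare also Danskin [2]. For an ordinary convex program, the function $P$ in (2.4) is Rockafellar's augmented Lagrangian. The closest earlier result is his theorem [11] that, when there is no duality gap, its minimizers at an optimal multiplier are the primal solutions. Here we use $P$ to prove that there is no gap.

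## 2. THE DUALITY THEOREMS

By (A), for all $x,u\in X$ and $y,w\in Y$,

$$K(u,y)\ge F(x,y)+u'K_x(x,y),\tag{2.1}$$

$$K(x,w)\le G(x,y)+w'K_y(x,y).\tag{2.2}$$

**Theorem 2.1.** *If $(x,y)$ is feasible for I and $(u,w)$ is feasible for II, then $F(x,y)\le G(u,w)$.*

*Proof.* By (2.1) and (2.2), $F(x,y)\le K(u,y)\le G(u,w)$. q. e. d.

Now let $(x^0,y^0)$ solve I, with value $v$. By (2.1),

$$K(x,y^0)\ge v\qquad\text{for all }x\in X.\tag{2.3}$$

Define

$$L(x,y)=K(x,y)-|y-y^0|^2,\qquad P(x)=\max_{y\in Y}L(x,y).\tag{2.4}$$

The maximum exists because $L(x,\cdot)$ is continuous and, by (2.2), tends to $-\infty$ as $|y|\to\infty$ in $Y$. The function $P$ is lower semicontinuous, being a supremum of continuous functions.

**Lemma 2.1.** *If $x^*$ minimizes $P$ over $X$, then $(x^*,y^0)$ solves both I and II, and both optimal values equal $K(x^*,y^0)=v$.*

*Proof.* Choose $y^*\in Y$ maximizing $L(x^*,\cdot)$, and put $\mu=P(x^*)=L(x^*,y^*)$. The function $y\mapsto L(x^*,y)+|y-y^*|^2$ is concave, since it differs from $K(x^*,\cdot)$ by an affine function. Its gradient at $y^*$ is $L_y(x^*,y^*)$. Hence (A) and (B) give

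$$L(x^*,y)+|y-y^*|^2\le\mu\qquad\text{for all }y\in Y.\tag{2.5}$$

We show first that $x^*$ minimizes $K(\cdot,y^*)$. Fix $x\in X$. For $0<t<1$ let $x^t=(1-t)x^*+tx$, and let $y^t$ maximize $L(x^t,\cdot)$ over $Y$. By the minimality of $\mu$, convexity in $x$, and (2.5),

$$\mu\le L(x^t,y^t)\le(1-t)\bigl(\mu-|y^t-y^*|^2\bigr)+tL(x,y^t).\tag{2.6}$$

Therefore

$$0\le(1-t)|y^t-y^*|^2\le t\,[L(x,y^t)-\mu]\le t\,[P(x)-\mu].$$

It follows that $L(x,y^t)\ge\mu$, and that $y^t\to y^*$ as $t\to0$. So $L(x,y^*)\ge L(x^*,y^*)$, that is, $K(x,y^*)\ge K(x^*,y^*)$.

By (B), the point $(x^*,y^*)$ is thus feasible for I, with $F(x^*,y^*)=K(x^*,y^*)$. The optimality of $v$, together with (2.3), now yields

$$K(x^*,y^*)\le v\le K(x^*,y^0)=L(x^*,y^0)\le L(x^*,y^*)=K(x^*,y^*)-|y^*-y^0|^2.$$

Hence $y^*=y^0$, and $(x^*,y^0)$ solves I with value $K(x^*,y^0)=v$.

Finally, $y^0$ maximizes $L(x^*,\cdot)$, and $L_y(x^*,y^0)=K_y(x^*,y^0)$. By (B), the point $(x^*,y^0)$ is feasible for II, with $G(x^*,y^0)=K(x^*,y^0)=v$. By Theorem 2.1 it solves II. q. e. d.

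**Theorem 2.2.** *Assume (i)–(iii). If one of the programs I, II is strictly feasible and has a solution, then the two programs have a common solution and equal optimal values.*

*Proof.* Replacing $K$ by $\tilde K(y,x)=-K(x,y)$ preserves (i)–(iii) and interchanges the programs, so we may suppose the program is I. Take $(\bar x,\bar y)\in X\times Y$ at which every component of $K_x$ is positive. By (2.1),

$$P(x)\ge L(x,\bar y)\ge F(\bar x,\bar y)-|\bar y-y^0|^2+x'K_x(\bar x,\bar y).\tag{2.7}$$

The right side tends to $+\infty$ as $|x|\to\infty$ in $X$. So the lower semicontinuous function $P$ attains its minimum, and Lemma 2.1 applies. q. e. d.

This contains Theorems 2.2 and 2.3 of [14], with the interior hypothesis read as strict feasibility.

The point $x^0$ must in general be replaced by $x^*$. For $K=(x-1)(y-1)$, the point $(0,1)$ solves I but not II. It attains $\max_y\min_x K$ without being a saddle point, so Lemma 2.1 of [14] does not hold as stated.

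## 3. APPLICATION TO LINEAR AND CONVEX PROGRAMS

### 3.1 Linear Programs

For $K=c'x+y'(b-Ax)$ the programs become

$$\text{Max. }\{b'y\mid A'y\le c,\ y\ge0\},\qquad \text{Min. }\{c'x\mid Ax\ge b,\ x\ge0\}.$$

Here strict feasibility can be dropped. Suppose $y^0$ solves the first program. Writing $z_+$ for the componentwise positive part of $z$, we have

$$P(x)=c'x+\bigl|\bigl(y^0+\tfrac12(b-Ax)\bigr)_+\bigr|^2-|y^0|^2,$$

and $P\ge v$ on $X$ by (2.3). The orthant $X$ is a finite union of polyhedra on each of which $P$ is quadratic. By the theorem of Frank and Wolfe [4], a quadratic function bounded below on a non-empty polyhedron attains its infimum there.[^1] So $P$ has a minimizer, and by Lemma 2.1 the second program is solvable with the same value. The converse follows by symmetry.

[^1]: This theorem is used nowhere else in the paper.

### 3.2 Convex Programs

Let $K=f(x)+y'g(x)$, where $f,g_1,\dots,g_m$ are differentiable near $X$ and convex on $X$. Program II minimizes $f(x)$ subject to $g(x)\le0$, $x\ge0$, and program I is its Wolfe dual.

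If II is solvable and some $\bar x\ge0$ has $g_i(\bar x)<0$ for all $i$, then Theorem 2.2 shows that I is solvable with the same value. Conversely, suppose I is solvable and the vector $\nabla f(\bar x)+\sum_i\bar y_i\nabla g_i(\bar x)$ has positive components for some $\bar x\ge0$, $\bar y\ge0$. Then II is solvable with the same value. No condition on a Hessian is needed.

## 4. THE INTERIOR CONDITION

In each example below, $K$ is twice continuously differentiable and satisfies (i)–(iii), and both feasible sets have interior points in $R^{n+m}$. The first example contradicts solvability of the second program, and the second contradicts equality of the values.

**Example 4.1.** Let $n=2$, $m=1$, and

$$K(x,y)=f(x)-y,\qquad f(x)=x_2+(e^{-x_1}-x_2)_+^3.$$

The function $f$ is convex because $r\mapsto r_+^3$ is convex and nondecreasing.

Every point of $X\times Y$ is feasible for II, and $G=f$. Since $f>0$ on $X$ and $f(x_1,0)=e^{-3x_1}$, program II has infimum $0$ and no solution.

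At all points of $X\times Y$ with $x_2>1$ we have $K_x=(0,1)'$ and $F=-y$, so these points are feasible for I. Those with $y=0$ solve I, by Theorem 2.1. Thus I is solvable and II is not.

**Example 4.2.** Let $n=m=2$ and, for $x_1>-1$,

$$K(x,y)=-x_2+y_1q(x)+y_2(x_2-2),\qquad q(x)=\frac{(x_2-1)_+^3}{(1+x_1)^2}.$$

The function $q$ is convex, being the perspective $s\,(r/s)_+^3$ of $r_+^3$, evaluated at $r=x_2-1$, $s=1+x_1$.

The constraint $K_y\le0$ says that $x_2\le1$, and $G=-x_2$. So II is solvable with value $-1$.

At all points of $X\times Y$ with $x_2<1$ and $y_2\ge1$ we have $K_x=(0,y_2-1)'$ and $F=-2y_2$. These points are feasible for I, and $F=-2$ when $y_2=1$. On the other hand, (2.1) shows that any feasible point of I satisfies

$$F(x,y)\le K\bigl((s,2),y\bigr)=-2+\frac{y_1}{(1+s)^2}\qquad\text{for all }s\ge0,$$

so $F\le-2$ on the feasible set. Thus both programs are solvable, with the different values $-2$ and $-1$.

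## 5. EXTENSIONS

In section 2, strict feasibility served only to provide a minimizer of $P$. The existence of such a minimizer is in fact equivalent to the conclusion. We state the results for I; those for II follow by symmetry.

**Theorem 5.1.** *Assume (i)–(iii), and let $(x^0,y^0)$ solve I with value $v$. Then II has a solution of value $v$ if and only if $P$ attains its minimum on $X$.*

*Proof.* Sufficiency is Lemma 2.1. Conversely, let $(u,w)$ solve II with value $v$. By (2.2) and (2.3), every $x\in X$ satisfies

$$P(u)\le\sup_{y\in Y}K(u,y)\le v\le K(x,y^0)\le P(x).$$

q. e. d.

**Theorem 5.2.** *Assume (i)–(iii), and let $(x^0,y^0)$ solve I. The two programs have a common solution and equal optimal values in each of the following cases:*

*(a) $K$ is real analytic on an open set containing $X\times Y$, and the feasible set of I has an interior point in $R^{n+m}$;*

*(b) $K(\cdot,y^0)$ is strictly convex on $X$.*

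*Proof.* By Lemma 2.1 it suffices to show that $P$ attains its minimum.

(a) We may take the open set to be connected. Let $J$ be the set of indices $i$ for which $\partial K/\partial x_i$ is not identically zero. For $i\in J$ the zero set of this derivative is closed and nowhere dense. Hence there is a feasible point $(\bar x,\bar y)$ at which all these derivatives are positive.

On $X$, the function $P$ does not depend on the variables $x_i$ with $i\notin J$. It is therefore enough to minimize $P$ over the face of $X$ on which they vanish. On that face (2.7) shows that the sublevel sets of $P$ are bounded, so the minimum is attained.

(b) The function $\varphi(x)=K(x,y^0)-x'K_x(x^0,y^0)$ is strictly convex and has zero gradient at $x^0$. Thus $x^0$ is its only minimizer on $X$, and

$$\delta=\min\{\varphi(x)-\varphi(x^0)\mid x\in X,\ |x-x^0|=1\}>0.$$

By convexity, for $x\in X$ with $|x-x^0|\ge1$,

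$$P(x)\ge K(x,y^0)\ge\varphi(x)\ge\varphi(x^0)+\delta|x-x^0|.$$

Again the sublevel sets of $P$ are bounded. q. e. d.

Case (a) includes all linear and convex quadratic programs that satisfy the interior condition in the $(x,y)$ sense. Case (b) recovers the strictly convex-concave theorem that [14] set out to generalize, with no interior hypothesis.
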